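# Telling Contagion from Latent Heterogeneity in Replicated Temporal Point Processes: Minimax Detection Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Event times may cluster because they share a latent intensity or because events trigger one another. We determine how many replicates are needed to detect triggering when the latent intensities are unknown. Each replicate is a Hawkes process whose background is $n$ times an unknown function in an $\alpha$-Hölder ball, and this function may change arbitrarily between replicates. Under the alternative, the triggering kernel is smooth, has initial height between $\theta$ and a fixed $\beta$, and has initial decay rate at least $\beta$; the average background must also be nondegenerate and must not fall too steeply. For a sufficiently large fixed ball, the minimax number of replicates is

$$\min\left\{\theta^{-2}(n/\theta)^{3/(2\alpha-1)},\ n\theta^{-4}(n/\theta)^{4/\alpha}\right\},$$

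with the first entry omitted when $\alpha\le 1/2$. This is exact up to constants for $\alpha<(\sqrt{73}-3)/8\approx0.693$, and up to a logarithmic factor otherwise. Triggering is therefore detectable at a polynomial rate for every $\alpha>0$, with no model for the law of the backgrounds. The rate is attained by pairs of nearby events for smooth backgrounds and by triples for rough ones. The lower bound holds already for the exponential kernel.

**Keywords:** Cox Process, Hawkes Process, Minimax Testing, Multi-level Analysis, Unobserved Heterogeneity

## 1. Introduction

Trading and social media platforms record the event times of many accounts over many days. Xu et al. (2020) model account $i$ on day $j$ as a Cox process with intensity

$$\lambda^0_{ij}(t)=\lambda_0(t)\exp[X_i(t)+Y_j(t)+Z_{ij}(t)],\tag{1}$$

and estimate the covariance of each Gaussian level from pairs of events. This attributes all clustering to outside factors. The competing explanation is contagion: one trade causes others. The two have different practical meanings, because only under contagion does preventing one event prevent further events.

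Xu et al. set the multivariate Hawkes model aside partly because it would need an unknown background function for every account and day. Their Hawkes benchmark uses the same background on all days. This leaves open whether contagion can be detected when every replicate has its own background, and at what cost. Their setting is a difficult one. Lipschitz covariances allow latent paths as rough as Brownian motion, and such paths produce the same kink in the pair correlation function as self-excitation does.

We find the minimax cost when the backgrounds are only assumed to be $\alpha$-Hölder. The alternatives have smooth, initially decreasing kernels and an average background that does not fall too steeply (conditions C1–C3 below). There are three main conclusions.

1. Detection is possible for every $\alpha>0$. The backgrounds need not be Gaussian, independent, or slower than the kernel.
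2. The rate has two regimes, attained by a pair statistic and a triple statistic. For rough backgrounds, higher orders cannot improve the rate given by triples.
3. Large groups hide contagion. With $n$ accounts exciting each other equally and $\alpha=1/2$, detecting a fixed branching ratio takes of order $n^9$ days in the worst case.

The idea behind the triple test is as follows. An event raises the intensity by the fraction $\epsilon=\theta/n$. At short range, the process therefore resembles a Cox process whose intensity has upward jumps of relative size $\epsilon$. A Hölder background needs time of order $\epsilon^{1/\alpha}$ to rise that far. Below this scale, contagion makes the third moment of the apparent increments too large relative to the second. A rough background cannot mask the effect, because contagion turns its roughness into additional third moment.

### 1.1 Literature review

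The problem of true and apparent contagion goes back at least to Feller (1943) and, for point processes, Bartlett (1964). The closest recent work is the preprint *When is a Hawkes process a Cox process?* (2026). It shows that exponential Hawkes processes are Cox processes and that essentially no other continuous kernel has this property. Some restriction on the latent intensity is thus unavoidable, and our results measure what a Hölder restriction buys. Lemma 5 is a finite-order version of such a Cox representation, which we derive directly. Jung and Lee (2026) study second-order equivalence between excitation and latent common inputs.

Several methods allow for varying backgrounds. Miscouridou et al. (2022) fit Hawkes processes with log-Gaussian backgrounds. Amarasingham et al. (2012) and Chen et al. (2023) target short-range interactions. Potiron et al. (2025) estimate the branching ratio with a semimartingale background under in-fill asymptotics. We know of no earlier minimax rate for detecting self-excitation under replicate-specific Hölder backgrounds.

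We borrow several ideas. Higher powers of increments are used to detect jumps in observed paths by Aït-Sahalia and Jacod (2009). Moment matching against a rough nuisance function appears in Wang et al. (2008). We also use Lindeberg's replacement method and an intertwining by a gamma kernel, of the kind studied by Carmona et al. (1998).

### 1.2 Organization of the paper

Section 2 gives the model and the two tests. Section 3 states the minimax results and their consequences for model (1). The proofs are in Appendices A–C.

## 2. Testing for Contagion under Unknown Backgrounds

### 2.1 Model formulation

We observe point processes $N_1,\dots,N_m$ on $[0,1]$. Given the functions $\xi_1,\dots,\xi_m$, they are independent, with conditional intensities

$$\lambda_j(t)=n\xi_j(t)+\int_{[0,t)}\omega(t-s)\,N_j(ds).\tag{2}$$

The scale $n\ge1$ is known. The backgrounds $\xi_j$ and the kernel $\omega$ are unknown. We treat the $\xi_j$ as fixed, and random backgrounds are covered by conditioning. The null hypothesis is $\omega=0$.

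To connect (2) with (1), give account $i$ the intensity

$$\lambda^0_{ij}(t)+\sum_{i'=1}^n a_{ii'}\int_{[0,t)}\omega(t-s)\,N_{i'j}(ds),\qquad a_{ii'}\ge0,\quad \sum_i a_{ii'}=1.\tag{3}$$

The superposition of all accounts on day $j$ follows (2) with $\xi_j=n^{-1}\sum_i\lambda^0_{ij}$, whatever the network $(a_{ii'})$. If accounts excite only themselves, the account-day cells also follow (2), with $(n,m)$ replaced by $(1,nm)$.

For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, write

$$\|\xi\|_\alpha=\sum_{l\le k}\|\xi^{(l)}\|_\infty+\sup_{s\ne t}\frac{|\xi^{(k)}(t)-\xi^{(k)}(s)|}{|t-s|^{\alpha-k}}.$$

The tests use a bound $L$ on $\|\xi_j\|_\alpha$, the smallest kernel height $\theta$ to be detected, and a lower bound $\beta$ on the initial decay rate.

### 2.2 The pair test

Let $F\neq0$ be a Lipschitz function on $\mathbb R$ supported on $[0,2]$. For a bandwidth $h$, put $F_a(t)=hF((t-a)/h)$ and $f_a=-F_a'$. Define

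$$S_q(N)=\int_0^{1-2h}\sum^{\ne}_{t_1,\dots,t_q\in N}f_a(t_1)\cdots f_a(t_q)\,da,$$

where the sum runs over ordered tuples of distinct events.

For the pair test, fix $F$ with $\int u^lF'(u)\,du=0$ for $0\le l\le\lceil\alpha\rceil-1$. Reject when

$$\frac1m\sum_{j=1}^mS_2(N_j)>\frac{\beta n\theta h^3}{16}\int F^2.\tag{4}$$

Under the null the left side has mean $O(L^2n^2h^{2\alpha+2})$. For small $h$ this falls below the threshold if $\alpha>1/2$.

### 2.3 The triple test

For $\alpha<1$, take the tent $F(u)=(1-|u-1|)_+$ and put $\Delta=Lnh^{1+\alpha}$. Reject when

$$\frac1m\sum_{j=1}^m\{S_3(N_j)-\Delta S_2(N_j)\}>\frac{\beta n\theta^2h^4}{40}.\tag{5}$$

Under the null, $\mathbb ES_q(N_j)=\int(n\int f_a\xi_j)^q\,da$ and $|n\int f_a\xi_j|\le\Delta$. Each summand in (5) therefore has nonpositive mean. No background function is estimated.

## 3. Minimax Properties

Fix $\alpha,\beta>0$ and $B\ge\max(1,\beta^2)$. Let $L\ge1$ and $0<\theta\le\beta$. We use the following conditions.

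**[C1]** $\xi_j\ge0$ and $\|\xi_j\|_\alpha\le L$ for all $j$.

**[C2]** The average $\bar\xi=m^{-1}\sum_j\xi_j$ satisfies $\int\bar\xi\ge1/2$ and $\bar\xi(0)-\bar\xi(1)\le(\beta/4)\int\bar\xi$.

**[C3]** The kernel $\omega\ge0$ is twice continuously differentiable, with

$$\theta\le\omega(0)\le\beta,\qquad\omega'(0)\le-\beta\omega(0),\qquad\max_{k\le2}\|\omega^{(k)}\|_\infty\le B\omega(0).$$

The null $H_0$ consists of $\omega=0$ and C1. The alternative $H_1$ consists of C1–C3. The *risk* of a test is the sum of its worst-case error probabilities under $H_0$ and $H_1$.

The first part of C2 fixes the meaning of $n$. The second part holds for cyclic backgrounds, such as those in the benchmark of Xu et al. (2020). Condition C3 covers their exponential kernel $\theta e^{-\beta t}$ for every branching ratio $\theta/\beta\le1$. For suitable $B$ it also covers sums of exponentials and shifted power laws.

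Put $\epsilon=\theta/n$ and

$$m_2=\theta^{-2}\epsilon^{-3/(2\alpha-1)},\qquad m_3=n\theta^{-4}\epsilon^{-4/\alpha},\qquad \tilde m_2=\frac{m_2}{\{\log(e+1/\epsilon)\}^{18/(2\alpha-1)}},$$

with $m_2=\tilde m_2=\infty$ when $\alpha\le1/2$. Constants depend only on $\alpha,\beta,B$ unless stated otherwise.

### 3.1 Upper and lower bounds

**Theorem 1** *There are positive constants $c_0,A,C$ such that the following hold for all $n\ge1$, $m\ge1$, $L\ge1$ and $0<\theta\le\beta$.*

*(a) If $\alpha>1/2$, the pair test with $h=c_0L^{-A}\epsilon^{1/(2\alpha-1)}$ has risk at most $CL^Cm_2/m$.*

*(b) If $\alpha<1$, the triple test with $h=c_0L^{-A}\epsilon^{1/\alpha}$ has risk at most $CL^Cm_3/m$.*

Appendix A contains the proof. The next theorem shows that these rates are optimal, apart from a possible logarithmic factor in (a).

**Theorem 2** *There are constants $L_0,C$ such that, for $L\ge L_0$, $n\ge1$ and $0<\theta\le\beta$, every test has risk at least*

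$$1-C\{m/\min(\tilde m_2,m_3)\}^{1/2}.$$

*This remains true if $H_1$ is reduced to the single model $\xi_j\equiv1$, $\omega(t)=\theta e^{-\beta t}$, and if $H_0$ is also required to satisfy C2 and $\xi_j\ge1/2$.*

Appendix B contains the proof. Account labels do not help in the worst case. If $a_{ii'}=1/n$ in (3) and all accounts share the day's background, the labels are independent and uniform under both hypotheses.

**Corollary 1** *Fix $L\ge L_0$, and let $m^*$ be the least $m$ for which some test has risk at most $1/2$. With constants that may also depend on $L$,*

$$c\min(\tilde m_2,m_3)\le m^*\le C\min(m_2,m_3).$$

*If $\alpha<(\sqrt{73}-3)/8$, then $m^*\asymp m_3$.*

**Proof** For $\alpha>1/2$ we have $m_2/m_3=\theta\,\epsilon^{1+4/\alpha-3/(2\alpha-1)}$, where $\epsilon\le\theta\le\beta$. This ratio is bounded when $\alpha\ge1$, so Theorems 1 and 2 give the first claim. It is at least a negative power of $\epsilon$ when $3/(2\alpha-1)>2+4/\alpha$, which gives the second. ∎

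For $n=1$, the smallest detectable kernel height is therefore of order $m^{-\alpha/(4\alpha+4)}$ below $\alpha\approx0.693$. Above that value it is $m^{-(2\alpha-1)/(4\alpha+1)}$, up to logarithms. For fixed $\theta$ and growing $n$, the required number of days is of order $n^{1+4/\alpha}$ for $\alpha<\sqrt3-1$, and $n^{3/(2\alpha-1)}$, up to logarithms, for larger $\alpha$.

### 3.2 Consequences for the multi-level log-Gaussian model

Log-Gaussian backgrounds do not lie in a fixed Hölder ball. They are still covered, because Theorem 1 is polynomial in $L$.

**Corollary 2** *Consider (3), where $\lambda_0$ and the covariance functions of the centered Gaussian processes $X_i,Y_j,Z_{ij}$ are fixed and Lipschitz. Dependence among these processes is unrestricted. Under the alternative, assume C3, and assume that C2 holds with probability tending to one. For any $\delta>0$, the triple test can be tuned so that both error probabilities tend to zero in each of these cases:*

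*(a) the network is arbitrary, $m\to\infty$, and $m\ge(n^9\theta^{-12})^{1+\delta}$;*

*(b) accounts excite only themselves, $nm\to\infty$, and $nm\ge\theta^{-12(1+\delta)}$.*

The least favorable backgrounds in Theorem 2 are not log-Gaussian, so a test that relies on Gaussianity might need fewer days. In the worst case it still needs at least of order $n$.

**Proposition 1** *For $n\ge1$ and $0<\theta\le\beta$, there is a log-Gaussian Cox process with smooth baseline and Lipschitz covariance such that $m$ independent copies of it are within total variation distance $C(m\theta^2/n)^{1/2}$ of $m$ independent Hawkes processes with background $n$ and kernel $\theta e^{-\beta t}$.*

Both results are proved in Appendix C.

**Remark 1** The rates are minimax over the kernel class C3, with $\beta$ fixed. We do not prove a matching lower bound for each non-exponential kernel separately. We also do not determine the rate without C2, or the exact rate when the backgrounds are known to be log-Gaussian.

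## Appendix A: Proof of Theorem 1

Put $\bar n=Ln$, $\alpha'=\min(\alpha,1)$ and $\vartheta=\omega(0)$. We first study one replicate $N$. Let $\rho_q$ and $\kappa_q$ be its product densities and factorial cumulant densities. Write $\rho=\rho_1$ and $\kappa_q(f)=\int f^{\otimes q}\kappa_q$.

### A.1 Preliminaries

A process with conditional intensity at most $b\{1+N[0,t)\}$ can be embedded in a Yule process. The latter is a Cox process with intensity $bEe^{bt}$, where $E$ is standard exponential. Such a process therefore has a total count with a geometric tail, and

$$\rho_q\le q!\,(be^b)^q.\tag{6}$$

By Hawkes and Oakes (1974), $N$ is the union of a Poisson process of clusters, whose intensity measure we call $\mathcal C$. The function $\kappa_q$ is the $q$th factorial moment density of $\mathcal C$. It is nonnegative, linear in the background, and at most $\rho_q$. Apply (6) with background $\xi/L$, and then use the moment-cumulant formula. For fixed $q$ this gives

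$$\kappa_q\le C\bar n,\qquad\rho_q\le C\bar n^q,\qquad|\rho_{2q}-\rho_q\otimes\rho_q|\le C\bar n^{2q-1}.\tag{7}$$

Under C3, the resolvent $\psi=\omega+\omega*\psi$ and its first two derivatives are $O(\vartheta)$. Moreover $\psi(0)=\vartheta$ and $\psi'(0)=-\vartheta\gamma$, where

$$\gamma=-\omega'(0)/\vartheta-\vartheta\ge\beta-\vartheta\ge0.$$

The mean intensity is $\rho=n\xi+n\psi*\xi$. Hence $\rho\ge n\xi$, $\rho(0)=n\xi(0)$ and $\|\rho\|_{\alpha'}\le C\bar n$.

The cluster representation gives $\log\mathbb E\prod_{t\in N}\{1+f(t)\}=n\int\xi u$, where

$$1+u(s)=\{1+f(s)\}\exp\int_s^1\omega(t-s)u(t)\,dt.$$

Let $\Psi g(s)=\int_s^1\psi(t-s)g(t)\,dt$, $w=\Psi f$ and $z=\Psi(2fw+w^2)$. Expanding to third order in $f$ yields

$$\kappa_2(f)=\int\rho\,(2fw+w^2),\qquad\kappa_3(f)=\int\rho\,\{3f(z+w^2)+3wz+w^3\}.\tag{8}$$

For a Lipschitz $P$ supported on an interval of length $2h$, write $\langle P\rangle=-\int P'\rho$. Since $\int P'=0$,

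$$|\langle P\rangle|\le C\bar nh^{\alpha'}\|P'\|_{L^1}.\tag{9}$$

Note that $\kappa_1(f_a)=\langle F_a\rangle$. Integrals in $a$ run over $[0,1-2h]$, and we put $D=\int\langle F_a\rangle^2da$.

### A.2 Means and variances

**Lemma 1** *Under C1 and C3, uniformly in $a$,*

$$\kappa_2(f_a)=\vartheta\langle F_a^2\rangle+\vartheta(2\gamma+\vartheta)\int F_a^2\rho+O(\bar n\vartheta h^{3+\alpha'}),$$

$$\kappa_3(f_a)=2\vartheta^2\langle F_a^3\rangle+\vartheta^2(3\gamma+\vartheta)\int F_a^3\rho+O(\bar n\vartheta^2h^{4+\alpha'}).$$

**Proof** Drop the index $a$. Integration by parts gives $w=\vartheta F+v$, where $v(s)=\int_s^1\psi'(t-s)F(t)\,dt$. Thus

$$v=O(\vartheta h^2),\qquad v'=\vartheta\gamma F+O(\vartheta h^2).$$

With $P=\vartheta F^2+2Fv$, we get $2fw+w^2=-P'+G$, where

$$G=\vartheta(2\gamma+\vartheta)F^2+O(\vartheta h^3)1_{[a,a+2h]}+O(\vartheta h^4).$$

Since $\|(Fv)'\|_{L^1}=O(\vartheta h^3)$, the first claim follows from (8) and (9).

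Next, $z=\vartheta P+y$, where $y(s)=\int_s^1\{\psi'(t-s)P(t)+\psi(t-s)G(t)\}\,dt$. Thus

$$y=O(\vartheta^2h^3),\qquad y'=-\vartheta^2(\gamma+\vartheta)F^2+O(\vartheta^2h^3).$$

The expression in braces in (8) equals

$$-(2\vartheta^2F^3)'-(6\vartheta F^2v+3Fy)'+\left[6\vartheta F^2v'+3Fy'-3F'v^2+3wz+w^3\right].$$

The second term has $L^1$ norm $O(\vartheta^2h^4)$, and (9) applies to it. Up to an error of $L^1$ norm $O(\vartheta^2h^5)$, the square bracket equals

$$\vartheta^2F^3\{6\gamma-3(\gamma+\vartheta)+3\vartheta+\vartheta\}=\vartheta^2(3\gamma+\vartheta)F^3.$$

This proves the second claim. ∎

Since $\langle F_a^q\rangle=\frac d{da}\int F_a^q\rho$, integrating Lemma 1 gives, for $q=2,3$,

$$\int\kappa_q(f_a)\,da=\vartheta^{q-1}h^{q+1}\Big(\int F^q\Big)\Big[(q-1)\{\rho(1)-\rho(0)\}+(q\gamma+\vartheta)\int\rho+O(\bar nh^{\alpha'})\Big].\tag{10}$$

We use $q=3$ only for the tent. We have $q\gamma+\vartheta\ge\beta$. By C2, the average of the square bracket over the replicates is therefore at least $\beta n/4-C\bar nh^{\alpha'}$. For $A$ large and $c_0$ small, this is at least $\beta n/8$.

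The next lemma shows that roughness of the background helps the triple test.

**Lemma 2** *For $\alpha<1$ and the tent $F$,*

$$\int\langle F_a\rangle\langle F_a^2\rangle\,da\ge\tfrac23hD-Ch^2\Delta^2.$$

**Proof** Extend $\rho$ by constants outside $[0,1]$. By (9), extending the integral to all $a\in\mathbb R$ changes it by $O(h^2\Delta^2)$.

Up to a common phase, the Fourier transforms of $F$ and $F^2$ are $2(1-\cos x)/x^2\ge0$ and $4(x-\sin x)/x^3$. The second is at least $2/3$ of the first, because $3\sin x\le x(2+\cos x)$ for $x\ge0$. Indeed, the derivative of $x-3\sin x/(2+\cos x)$ is $(1-\cos x)^2/(2+\cos x)^2$.

Both $\langle F_a\rangle$ and $\langle F_a^2\rangle$, as functions of $a$, are convolutions with the compactly supported distribution $\rho'$. Parseval's identity now proves the claim. ∎

**Lemma 3** *Under either hypothesis, $\operatorname{Var}S_2\le C(\bar n^2h^3+\bar nh^2D)$. If $\bar nh\le1$, then $\operatorname{Var}S_q\le Ch(\bar nh)^q$ for $q=2,3$.*

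**Proof** Write $S_q=\sum^{\ne}G_q(t_1,\dots,t_q)$. Then $|G_q|\le Ch$, and $G_q$ vanishes unless its arguments lie within $2h$ of each other.

For the second claim, expand $\mathbb ES_q^2$. By (7), pairs of tuples sharing $k\ge1$ points contribute at most $Ch(\bar nh)^{2q-k}$. Disjoint pairs contribute $(\mathbb ES_q)^2+O(\bar n^{2q-1}h^{2q})$.

For the first claim, use the Poincaré inequality for the Poisson process of clusters (Last and Penrose, 2017, Chapter 18):

$$\operatorname{Var}S_2\le\int\mathbb E\{S_2(N\cup c)-S_2(N)\}^2\,\mathcal C(dc).$$

The difference equals $2\sum_{t\in c}g(t)+\sum^{\ne}_{s,t\in c}G_2(s,t)$, where $g(t)=\int f_a(t)N(f_a)\,da$. By (7), the integral is at most $C\bar n(\mathbb E\|g\|_{L^2}^2+h^3)$. Young's inequality and (7) give

$$\mathbb E\|g\|_{L^2}^2\le Ch^2\int\mathbb EN(f_a)^2da\le Ch^2(D+\bar nh).$$

Since $\bar n\ge1$, the claim follows. ∎

### A.3 Completion of the proof

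*(a)* Let $t_0$ be the threshold in (4), and let $\bar D$ be the average of $D$ over the replicates. For each replicate, $\mathbb ES_2=D+\int\kappa_2(f_a)\,da$.

Under $H_0$, the statistic has mean $\bar D\le C\bar n^2h^{2\alpha+2}\le t_0/2$, for $A$ large and $c_0$ small. Under $H_1$, its mean is at least $\bar D+2t_0$ by (10). In both cases the mean lies on the correct side of $t_0$, at distance at least $(t_0+\bar D)/3$. By Lemma 3 and Chebyshev's inequality, each error probability is at most

$$\frac Cm\left(\frac{\bar n^2h^3}{t_0^2}+\frac{\bar nh^2}{t_0}\right)\le\frac{CL^2}{m\theta^2h^3}\le\frac{CL^Cm_2}m.$$

*(b)* The null mean is nonpositive. Under $H_1$, abbreviating $\kappa_q(f_a)$ to $\kappa_q$,

$$\mathbb E(S_3-\Delta S_2)=\int\{\kappa_1^3-\Delta\kappa_1^2+3\kappa_1\kappa_2-\Delta\kappa_2+\kappa_3\}\,da.$$

By (9), Lemma 1 and (10),

$$|\kappa_1|\le C\Delta,\qquad\kappa_2=\vartheta\langle F_a^2\rangle+O(\bar n\vartheta h^3),\qquad\int\kappa_2\,da=O(\bar n\vartheta h^3).$$

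Using Lemma 2 and $\Delta\le\bar nh$, we obtain

$$\mathbb E(S_3-\Delta S_2)\ge(2\vartheta h-C\Delta)D+\int\kappa_3\,da-C\Delta\bar n\vartheta h^3.$$

Take $A\ge2/\alpha$, so that $\Delta\le c_0^\alpha\theta h/L$. For small $c_0$ the first term is nonnegative. By (10) and $\int F^3=1/2$, the statistic in (5) then has mean at least $\beta n\theta^2h^4/20$.

Also $\bar nh\le\Delta/h\le1$, so by Lemma 3 each summand has variance at most $C\bar n^3h^4$. Chebyshev's inequality bounds each error probability by $CL^3n/(m\theta^4h^4)\le CL^Cm_3/m$. ∎

## Appendix B: Proof of Theorem 2

We construct a random Hölder background whose Cox process is close to the Hawkes law $P_\theta$ with background $n$ and kernel $\theta e^{-\beta t}$. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

Since $\theta\ge\epsilon$, we have $m_3\le\epsilon^{-p_0}$ with $p_0=4+4/\alpha$. By enlarging $C$, we may therefore assume that $\epsilon$ is below any fixed constant. Fix an integer $Q\ge2p_0+4$ and put $R=\log^2(1/\epsilon)$. Call a quantity *negligible* if it is $O(\epsilon^p)$ for every $p$.

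Let $K=\lceil1/\epsilon\rceil$ and $\mu=1/(K\epsilon)\in[1/2,1]$. Then $P_\theta$ is the superposition of $K$ independent *unit processes*, each a Hawkes process with background $\theta\mu$ and the same kernel. Write their product densities as $\theta^qr_q$. By (6), $r_q\le q!\,C^q$. Also $r_1=\mu\bar\lambda$, where

$$\bar\lambda(t)=1+\theta\int_0^te^{-(\beta-\theta)s}ds.$$

### B.1 Reduction to moment matching

**Lemma 4** *Let $W$ be a random function with $\mathbb EW=r_1$ and $\mathbb P(\|W\|_\infty>x)\le Ce^{-cx}$. Suppose that $\|W\|_{1/4}\le\epsilon^{-C}$ except with negligible probability. Let $\xi=\epsilon\sum_{l\le K}W_l$ for independent copies $W_l$, and let $P'$ be the Cox law with intensity $n\xi_+$. Then*

$$H^2(P_\theta,P')\le C\epsilon^{-2}\sum_{q=2}^Q(\theta\epsilon)^q\|r_q-\mathbb EW^{\otimes q}\|_{L^2}^2+C\epsilon^{p_0}.$$

**Proof** A unit process consists of its childless immigrants and an independent remainder. The childless immigrants form a Poisson process with intensity $\sigma\ge\theta\mu/e$. Let $P^{(k)}$ be the law of the superposition of $k$ remainders and an independent Cox process with intensity $(k\sigma+\theta\sum_{l>k}W_l)_+$. Then $P^{(K)}=P_\theta$ and $P^{(0)}=P'$.

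To compare $P^{(k)}$ with $P^{(k-1)}$, remove their $k-1$ common remainders and condition on

$$\Lambda=(k-1)\sigma+\theta\sum_{l>k}W_l.$$

By data processing and convexity, it suffices to bound the expected conditional $H^2$. We have $\mathbb E\Lambda\ge n/(2e)$. Bernstein's inequality on a polynomially fine grid shows that $\inf\Lambda\ge n/10$ except with negligible probability. Fix such a $\Lambda$, and let $\Pi$ be the Poisson law with this intensity.

We must compare two laws. The first is $\Pi$ superposed with an independent unit process. The second is the Cox law with intensity $(\Lambda+\theta W_k)_+$.

Replace the unit process by the empty set if it has more than $R$ points. Replace $W_k$ by zero if $\|W_k\|_\infty>R$. These changes are negligible in total variation, and they make the positive part unnecessary. Let $b_q$ be the product densities of the truncated unit process, and let $b_q'$ be the moment functions of the truncated $\theta W_k$.

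For $q\le Q$, truncation changes these functions negligibly in $L^2$. For $b_q'$ this follows from the tail bound on $W$. For $b_q$, the change is bounded, has one sign, and has negligible integral. For all $q$ we have $|b_q|,|b_q'|\le(CR\theta)^q$, because $b_q=0$ when $q>R$.

Let $I_q$ be the multiple Wiener–Itô integrals under $\Pi$. They are orthogonal, with $\mathbb EI_q(g)^2=q!\int g^2\Lambda^{\otimes q}$ for symmetric $g$ (Last and Penrose, 2017, Chapter 12). The two laws have densities

$$\pi=\sum_q\frac{I_q(b_q/\Lambda^{\otimes q})}{q!},\qquad \pi'=\sum_q\frac{I_q(b_q'/\Lambda^{\otimes q})}{q!}.$$

To verify this, integrate against $e^{-\int g\Lambda}\prod_t\{1+g(t)\}=\sum_qI_q(g^{\otimes q})/q!$ and compare generating functionals.

The unit process is empty with probability at least $e^{-\beta}$, so $\pi\ge e^{-\beta}$. The conditional $H^2$ is therefore at most

$$e^\beta\|\pi-\pi'\|_{L^2(\Pi)}^2\le e^\beta\sum_{q\ge1}\frac{(10/n)^q}{q!}\|b_q-b_q'\|_{L^2}^2.$$

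Since $\theta^2/n=\theta\epsilon$, the terms with $q>Q$ sum to $O(\epsilon^{Q/2})$. The term $q=1$ is negligible. The triangle inequality for $H$ over the $K$ steps multiplies the bound on $H^2$ by $K^2\le4\epsilon^{-2}$. ∎

### B.2 A jump process with the correct moments

Let $z_k,w_k>0$ be the nodes and weights of the $Q$-point Gauss–Laguerre rule. It integrates polynomials of degree less than $2Q$ exactly against $e^{-z}dz$ on $(0,\infty)$.

Define a Markov process $V\ge0$ as follows. Its initial value is gamma with shape $\mu$ and scale one. It jumps by $z_k$ at rate $\beta w_k(V+\mu z_k)/z_k^2$. Between jumps,

$$V'=-\Big(\beta-\theta+\beta\sum_kw_k/z_k\Big)V.$$

Let $\mathcal N$ count its jumps, and put $J=1+V(0)+\mathcal N[0,1]$. Given $V(0)$, the jump times can be embedded in a superposition of $\lceil1+V(0)\rceil$ Yule processes. Hence $J$ has an exponential tail, $\mathcal N$ has bounded product densities of every order, and

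$$\mathbb E\{J^p\mathcal N(I)\}\le C_p|I|\quad\text{for all intervals }I.\tag{11}$$

**Lemma 5** *For $q\le Q$, $\mathbb EV^{\otimes q}=r_q$. These functions are continuous, and smooth on each closed simplex given by an ordering of the arguments. The bounds on their derivatives are uniform in $\theta$ and $\mu$.*

**Proof** The conditional intensity of a unit process, divided by $\theta$, is a Markov process started at $\mu$, with generator

$$\mathcal Ap(x)=-\beta(x-\mu)p'(x)+\theta x\{p(x+1)-p(x)\}.$$

Put $\mathcal Jp(x)=xp(x+1)$. Conditioning successively at $t_1<\dots<t_q$ gives

$$r_q(t_1,\dots,t_q)=\big(e^{t_1\mathcal A}\mathcal Je^{(t_2-t_1)\mathcal A}\mathcal J\cdots e^{(t_q-t_{q-1})\mathcal A}\mathcal J1\big)(\mu).\tag{12}$$

The exponentials act on finite-dimensional spaces of polynomials, which proves the regularity claims.

By exactness of the quadrature, the generator of $V$ agrees on polynomials of degree at most $Q$ with

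$$\mathcal Bp(y)=\{\beta\mu-(\beta-\theta)y\}p'(y)+\beta\int_0^\infty\frac{p(y+z)-p(y)-zp'(y)}{z^2}(y+\mu z)e^{-z}dz.$$

Let $\mathcal Gp(x)$ be the mean of $p$ under the gamma law with shape $x$ and scale one. Then $\mathcal G(yp)=\mathcal J\mathcal Gp$. Direct calculation gives $\mathcal Ge^{-uy}=(1+u)^{-x}$ and

$$\mathcal Be^{-uy}=\big[y\{\beta(1+u)\log(1+u)-\theta u\}-\beta\mu\log(1+u)\big]e^{-uy}.$$

Consequently

$$\mathcal G\mathcal Be^{-uy}=\Big\{\beta(x-\mu)\log(1+u)-\frac{\theta xu}{1+u}\Big\}(1+u)^{-x}=\mathcal A\mathcal Ge^{-uy}.$$

Comparing powers of $u$ shows that $\mathcal G\mathcal B=\mathcal A\mathcal G$ on polynomials. In (12), write $1=\mathcal G1$ and move $\mathcal G$ to the left. The result is the Markov formula for $\mathbb E\prod_jV(t_j)$. ∎

We will often use the following form of Bernstein's inequality, obtained by truncating at $J_l\le R$. Here the index $l$ refers to independent copies. If $T_1,\dots,T_K$ are independent and centered, with $\mathbb ET_l^2\le v$ and $|T_l|\le bJ_l$, then, except with negligible probability,

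$$\Big|\epsilon\sum_lT_l\Big|\le C\big(\sqrt{\epsilon vR}+\epsilon bR^2\big).\tag{13}$$

### B.3 Removing the jumps when α < 1

The process $e^{(\beta-\theta)t}\{V(t)-r_1(t)\}$ is a martingale. Its expected quadratic variation has the smooth density $\beta e^{2(\beta-\theta)t}\{r_1(t)+\mu\}$, which is bounded above and away from zero. We can therefore write

$$V=r_1+g\cdot(M\circ u).$$

Here $g>0$ is smooth, $u$ is a smooth diffeomorphism of $[0,1]$, and $M$ is a centered martingale with $\mathbb E[M](I)=|I|$. The symbol $[M](I)$ denotes the sum of squared jumps in $I$.

From now on we work in the time scale of $M$, in which (11) still holds. The jumps of $M$ are bounded. Both $|M|$ and, between jumps, $|M'|$ are at most $CJ$.

Choose dyadic numbers $h\asymp A_0\epsilon^{1/\alpha}$, with $A_0$ a large constant, and

$$\ell\asymp(\epsilon R^3)^{1/(2\alpha-1)}\ \text{ if }\alpha>1/2,\qquad\ell=h^2\ \text{ if }\alpha\le1/2.\tag{14}$$

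Then $\ell<h<\epsilon$ for small $\epsilon$. Call the dyadic intervals of length $h$ *bins*, and let $\bar M$ interpolate $M$ linearly between their endpoints.

For a dyadic interval $I$ with $|I|\le h$, let $\varphi_I$ be the tent on $I$ of height $|I|^{1/2}/2$. Let $I^*\supset I$ be the dyadic interval of length $\min(1,h^2/|I|)$. With independent random signs $\chi_I$, define

$$U=\sum_{\ell<|I|\le h}\chi_I\left(\frac{[M](I^*)}{|I^*|}\right)^{1/2}\varphi_I,\qquad\widetilde M=\bar M+U,\qquad W=r_1+g\cdot(\widetilde M\circ u).$$

Interpolation removes the jumps, and $U$ restores the lost covariance near them. Finer oscillations are spread over wider intervals $I^*$, which keeps their amplitude small.

We have $\|\widetilde M\|_\infty\le CJ$, and $\widetilde M$ is centered and piecewise linear with mesh $\ell$. Thus $W$ satisfies the hypotheses of Lemma 4.

**Lemma 6** *The $L^2$ norm of $\mathbb EM^{\otimes q}-\mathbb E\widetilde M^{\otimes q}$ is at most $C\ell^{3/2}$ for $q=2$, and at most $C(h^2+\ell^{3/2})$ for $3\le q\le Q$. The same bounds hold for $r_q-\mathbb EW^{\otimes q}$.*

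**Proof** The last statement follows from the first by Lemma 5, expanding the tensor powers and changing variables.

By the Lévy–Ciesielski expansion, the function

$$b(s,t)=\sum_{|I|\le h}\varphi_I(s)\varphi_I(t)$$

equals $\min(s,t)$ minus its bilinear interpolant on the grid of bins. The terms with $|I|=d$ have total $L^2$ norm at most $d^{3/2}$. Since $\mathbb EM(s)M(t)$ is a constant plus $\min(s,t)$, the difference for $q=2$ is $\sum_{|I|\le\ell}\varphi_I\otimes\varphi_I$. This proves that case.

Let $q\ge3$. By Lemma 5, $\Phi=\mathbb EM^{\otimes q}$ is Lipschitz, and smooth on each closed ordered simplex. Its multilinear interpolant is $\bar\Phi=\mathbb E\bar M^{\otimes q}$.

For $t'=(t_3,\dots,t_q)$ and $s$ distinct from these points, let $\Gamma(s;t')$ be $(\partial_1-\partial_2)\Phi(s,s,t')$, computed from the side $t_1\le t_2$. It is bounded, and Lipschitz as long as the order of its arguments is fixed. Moreover,

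$$\mathbb E\Big\{[M](I)\prod_{j\ge3}M(t_j)\Big\}=\int_I\Gamma(s;t')\,ds.\tag{15}$$

To see this, sum the squared increments of $M$ over partitions of $I$ that include every $t_j\in I$, and let the mesh tend to zero. The sums converge to $[M](I)$ and are bounded by $CJ^2$. By Taylor's formula, an increment over $[s,s+d]$ contributes $d\,\Gamma(s+;t')+O(d^2)$ to the expectation.

Now expand $\mathbb E\prod_j\{\bar M(t_j)+U(t_j)\}$. Given $M$, the values of $U$ in different bins are independent and centered. We split $[0,1]^q$ into three regions.

*All arguments lie in different bins.* Every term containing $U$ vanishes. The grid cell lies in one ordered simplex, so $|\Phi-\bar\Phi|\le Ch^2$.

*Three arguments share a bin, or two different bins each hold a pair.* This region has measure $O(h^2)$, so it suffices to bound the difference there by $Ch$. We have $|\Phi-\bar\Phi|\le Ch$, and terms with one factor $U$ vanish.

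For a term with $p\ge2$ factors $U$, work in $L^p(J^{q-p}d\mathbb P)$. By (11), the norm of $[M](I^*)^{1/2}$ in this space is at most $C|I^*|^{1/p}$. Since $|I^*|\ge h$, the norm of $U(t)$ is at most

$$C\sum_{I\ni t,\ |I|\le h}|I|^{1/2}|I^*|^{1/p-1/2}\le Ch^{1/p}.$$

Hölder's inequality bounds the term by $Ch$.

*Exactly one pair, say $t_1,t_2$, shares a bin.* By Taylor's formula and symmetry, the function $x\mapsto\Phi(x)$ on this grid cell equals $\Gamma(t_1;t')\min(x_1,x_2)$ plus an affine function, up to $O(h^2)$. Hence

$$(\Phi-\bar\Phi)(t)=\Gamma(t_1;t')\,b(t_1,t_2)+O(h^2).$$

By (15), the only surviving term containing $U$ equals $\sum_{\ell<|I|\le h}\varphi_I(t_1)\varphi_I(t_2)\Gamma_I$. Here $\Gamma_I$ is an average of $\Gamma(s;t'')$ over $s\in I^*$ and over the corners $t''$ of the grid cell of $t'$.

For $I\ni t_1$, the difference $\Gamma_I-\Gamma(t_1;t')$ is always $O(1)$. Because $I^*$ is a union of bins, it is $O(|I^*|)$ when no $t_j$ with $j\ge3$ lies in $I^*$. The level $|I|=d$ thus contributes an error of at most

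$$Cd\,1\{|t_1-t_2|\le d\}\Big[|I^*|+1\{\min_{j\ge3}|t_j-t_1|\le|I^*|\}\Big].$$

Its $L^2$ norm is at most $Cd^{3/2}|I^*|^{1/2}\le Cdh$. Summing over dyadic $d\le h$ gives $Ch^2$. The omitted levels $d\le\ell$ add $C\ell^{3/2}$. ∎

**Lemma 7** *For any fixed $\eta>0$ and large enough $A_0$, the function $\xi=\epsilon\sum_lW_l$ satisfies $\|\xi-\bar\lambda\|_\alpha\le\eta$ with probability $1-O(\epsilon^{p_0})$.*

**Proof** Since $\epsilon Kr_1=\bar\lambda$, it suffices to bound $\Xi=\epsilon\sum_l\widetilde M_l$. For dyadic $I$, let $d_I$ be the value of $\Xi$ at the midpoint of $I$ minus the average of its values at the endpoints. For continuous functions and $0<\alpha<1$, Ciesielski (1960) gives

$$\|\Xi\|_\alpha\le C\Big(|\Xi(0)|+|\Xi(1)|+\sup_I|d_I|/|I|^\alpha\Big).$$

The endpoint values are $o(1)$ by (13), and $d_I=0$ for $|I|\le\ell$. Only polynomially many intervals remain.

Take a dyadic $\tau\asymp\epsilon^{(1+1/\alpha)/2}$. Both $h/\tau$ and $\tau/\epsilon$ are bounded by positive powers of $\epsilon$. The probability that some dyadic interval of length $\tau$ contains $k_0$ or more jumps of the $K$ copies is $O(\tau^{-1}(K\tau)^{k_0})$.For a large constant $k_0$, we may therefore assume that each such interval contains fewer than $k_0$ jumps. We may also assume that all $J_l\le R$. Then

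$$|d_I|\le C(k_0\epsilon+R|I|)\quad\text{if }h<|I|\le\tau,$$

$$|d_I|\le Ck_0\epsilon|I|/h\quad\text{if }|I|\le h\text{ and }|I^*|\le\tau.$$

Both bounds are at most $\{Ck_0A_0^{-\alpha}+o(1)\}|I|^\alpha$.

For the other intervals, (13) gives

$$|d_I|\le C\big(\sqrt{\epsilon|I|R}+\epsilon b_IR^2\big),$$

where $b_I=1$ if $|I|>h$ and $b_I=(|I|/|I^*|)^{1/2}$ otherwise. The first term is $o(|I|^\alpha)$ by (14). So is the second, in each of the remaining cases:

- If $|I|>\tau$, use $\epsilon R^2=o(\tau^\alpha)$.
- If $|I|\le h$ and $|I^*|=1$, the second term is smaller than the first.
- If $|I|\le h$ and $\tau<|I^*|<1$, then $b_I=|I|/h<h/\tau$, so $\epsilon b_IR^2\le C|I|^\alpha(h/\tau)^{1-\alpha}R^2$.

Taking $A_0$ large completes the proof. ∎

### B.4 Removing the jumps when α ≥ 1

Here ordinary smoothing suffices. Take $\ell$ as in (14). Let $\zeta$ be a smooth even probability density supported on $[-1,1]$, and put $\zeta_\ell=\ell^{-1}\zeta(\cdot/\ell)$. Extend $V-r_1$ by constants outside $[0,1]$, and set

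$$W=r_1+\zeta_\ell*(V-r_1).$$

The hypotheses of Lemma 4 hold.

By Lemma 5, the moment functions of $V-r_1$ up to order $Q$ are Lipschitz and piecewise smooth. They fail to be smooth only on the hyperplanes $t_i=t_j$ and $t_i\in\{0,1\}$. Smoothing changes them by $O(\ell)$ within distance $2\ell$ of these hyperplanes, and by $O(\ell^2)$ elsewhere. Hence

$$\|r_q-\mathbb EW^{\otimes q}\|_{L^2}\le C\ell^{3/2},\qquad 2\le q\le Q.\tag{16}$$

For $k\ge1$ we have $\int\zeta_\ell^{(k)}=0$. The variable $(W-r_1)^{(k)}(t)$ therefore has variance $O(\ell^{1-2k})$, and it is bounded by $CJ\ell^{-k}$. Apply (13) on a polynomially fine grid, using the crude bound on the next derivative between grid points. Except with negligible probability,

$$\|\xi-\bar\lambda\|_\infty=o(1),\qquad\|(\xi-\bar\lambda)^{(k)}\|_\infty\le C\ell^{-k}\big(\sqrt{\epsilon\ell R}+\epsilon R^2\big)\le C\ell^{\alpha-k}/R$$

for $1\le k\le\lceil\alpha\rceil$. This gives $\|\xi-\bar\lambda\|_\alpha=o(1)$, directly for integer $\alpha$ and by interpolating between the last two derivatives otherwise. The conclusion of Lemma 7 thus holds here as well.

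### B.5 Completion of the proof

For $\alpha<1$, Lemmas 4 and 6 give

$$H^2(P_\theta,P')\le C(\theta^2\ell^3+\theta^3\epsilon h^4+\epsilon^{p_0}).$$

For $\alpha\ge1$, Lemma 4 and (16) give the same bound without the middle term.

The middle and last terms are $O(1/m_3)$. The first is $O(1/\tilde m_2)$ if $\alpha>1/2$. If $\alpha\le1/2$, it equals $\theta^2h^6$, which is at most the middle term because $h^2\le\epsilon^2\le\theta\epsilon$. In all cases,

$$H^2(P_\theta,P')\le C/\min(\tilde m_2,m_3).\tag{17}$$

Take $\eta=\min(1/2,\beta/16)$ and $L_0=1+\sup_{\theta\le\beta}\|\bar\lambda\|_\alpha$. Replace $\xi$ by $\bar\lambda$ whenever $\|\xi-\bar\lambda\|_\alpha>\eta$. This event has probability $O(\epsilon^{p_0})$, so (17) remains valid for the resulting Cox law $P''$.

Since $\bar\lambda\ge1$ is nondecreasing, every realization now satisfies C1, C2 and $\xi\ge1/2$. Draw $\xi_1,\dots,\xi_m$ independently from this law. Then $(P'')^{\otimes m}$ is a mixture of laws in $H_0$, while $P_\theta^{\otimes m}$ belongs to $H_1$. Every test therefore has risk at least

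$$1-\mathrm{TV}\big(P_\theta^{\otimes m},(P'')^{\otimes m}\big)\ge1-\sqrt m\,H(P_\theta,P'').$$

Together with (17), this proves the theorem. ∎

## Appendix C: Proofs for the Log-Gaussian Model

**Proof of Corollary 2** Let $\alpha<1/2$. By the theorems of Kolmogorov and Fernique, the $\alpha$-Hölder norm of a centered Gaussian process with Lipschitz covariance has a Gaussian tail. Hence $\|\lambda^0_{ij}\|_\alpha$ has uniformly bounded moments of each order. By Minkowski's inequality, so does $\|\xi_j\|_\alpha$.

For any $\iota>0$, a union bound shows that C1 holds with $L=m^\iota$ with probability tending to one. Condition on the backgrounds and apply Theorem 1(b). The error probabilities are at most

$$o(1)+Cm^{C\iota-1}\,n^9\theta^{-12}(n/\theta)^{4/\alpha-8}.$$

In case (a), this tends to zero if we first take $\alpha$ close to $1/2$ and then take $\iota$ small. Case (b) is the same argument with $(n,m)$ replaced by $(1,nm)$. ∎

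**Proof of Proposition 1** Since $\theta^2/n\ge\epsilon^2$, we may assume that $\epsilon$ is small. Let $G$ be the centered Gaussian process with the covariance of $V$, which is Lipschitz by Lemma 5. Put $Y=\epsilon\sqrt K\,G/\bar\lambda$, so that $\operatorname{Var}Y(t)=O(\epsilon)$.

Apply Lemma 4 with $W=r_1+G$. The term $q=2$ vanishes. The Cox law with intensity $n\bar\lambda(1+Y)_+$ is therefore within squared Hellinger distance $C\theta^3\epsilon\le C\theta^2/n$ of $P_\theta$.

By conditioning on $Y$, its squared Hellinger distance from the Cox law with intensity $n\bar\lambda e^Y$ is at most

$$n\,\mathbb E\int\bar\lambda\Big(\sqrt{(1+Y)_+}-e^{Y/2}\Big)^2\le Cn\,\mathbb E\int Y^4e^{|Y|}\le Cn\epsilon^2=C\theta^2/n.$$

The triangle inequality and $\mathrm{TV}(P^{\otimes m},P'^{\otimes m})\le\sqrt m\,H(P,P')$ finish the proof. ∎
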